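# Online Crowd Learning in Every Sincere Approximate Equilibrium

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform that cannot verify solutions may try to learn the distribution of its workers' accuracy levels from their own reports. Huang, Yu, Huang, and Berry gave a majority voting mechanism that, over $T$ slots, has some $O(\sqrt{\ln T/T})$-approximate Bayesian Nash equilibrium (BNE) with estimation error $O(\sqrt{\ln T/T})$. We obtain this error, in expectation, in *every* such equilibrium that is sincere, meaning that workers do not invert their task solutions. Accuracy reports and effort are unrestricted. We assume at least three workers, a known horizon, and a bounded accuracy density. Our mechanism learns during a constant fraction of the slots and pays capped majority voting rewards during the rest. For $\epsilon$ between $\sqrt{\ln T/T}$ and a small constant, every sincere $\epsilon$-BNE gives error $O(\sqrt{\epsilon}\,(\ln T/T)^{1/4})$ with probability at least $2/3$. If the density bound is not too small, this is optimal up to a factor $(\ln T)^{1/4}$ among mechanisms with capped rewards that admit sincere $\epsilon/2$-equilibria. In addition, exactly truthful reporting is an $O(T^{-3})$-BNE of our mechanism for every accuracy distribution.**

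## I. Introduction

### A. Motivations

Platforms for data labeling and peer assessment often buy answers that they cannot check. This is the problem of information elicitation without verification [4], and a standard response is to reward workers who agree with the majority. Choosing these rewards well requires knowing how accurate the workers are, which is usually their private information.

Huang, Yu, Huang, and Berry [1] proposed learning the accuracy distribution from the workers' reports. Their Theorem 1 gives an $O(\sqrt{\ln T/T})$-BNE with nearly truthful reports. Their Theorem 2 bounds the estimation error, called the regret, by $O(\sqrt{\ln T/T})$ provided that the workers play such an equilibrium. The journal version [2] also computes randomized rewards from accuracy reports. Earlier, Liu and Chen [3] constructed a nearly truthful $O((\ln T)^2/T)$-BNE for learning effort costs. More recently, Hu, Wainwright, and Bates [5] constructed a nearly truthful approximate equilibrium for buying data of unknown quality.

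The existence of a good equilibrium gives a platform limited assurance. If all rewards are zero, truthful accuracy reporting with no effort is an exact equilibrium, but so is every other way of reporting. Moreover, workers who overlook gains of size $\epsilon$ may settle on any $\epsilon$-equilibrium. This raises two questions:

- Can the platform learn the distribution without assuming which reports and effort levels the workers select in equilibrium?
- What is the smallest regret it can then guarantee, as a function of $\epsilon$ and $T$?

To our knowledge, earlier work answers neither. Meir, Wagner, and Ben-Porat [6] elicit competence in dominant strategies, but they use verification. Multi-task peer prediction [7]–[9] needs no verification, but it concerns task answers rather than the distribution of accuracy levels that change with every task.

Our mechanism builds on several known ideas. We pay for relative performance, as in tournaments [10], which Zhang and Schoenebeck [11] applied to peer prediction. We review many slots before paying, as in [12]. We use threshold scoring rules [13], correct for a noisy peer in the spirit of [14], and choose thresholds by exponential weights [15]. Our analysis sums deviation gains over pairwise zero-sum contests, as is done for polymatrix games [16].

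### B. Key Contributions

- *Learning in every sincere equilibrium.* With $N\ge3$ workers, a known horizon, and a bounded density, every sincere $\epsilon$-BNE has expected regret $O(\epsilon+\sqrt{\ln T/T})$. This attains the rate of [1] without assuming nearly truthful reports. It holds for any positive reward cap, and even when effort costs are private and heterogeneous.
- *Vanishing regret at a fixed $\epsilon$.* Under the same assumptions, a median estimator has regret $O(\sqrt\epsilon\,(\ln T/T)^{1/4})$ with probability at least $2/3$, for $\epsilon$ from $\sqrt{\ln T/T}$ up to a small constant.
- *A nearly matching lower bound.* If the density bound is not too small, every capped mechanism that admits sincere $\epsilon/2$-equilibria has worst-case regret $\Omega(\sqrt\epsilon\,T^{-1/4})$ in this range. The bound rises to $\Omega(\sqrt\epsilon)$ if rewards depend only on accuracy reports, as in [1], and workers ignore past task outcomes.
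- *A tighter truthful equilibrium.* For every distribution, exactly truthful reporting is an $O(T^{-3})$-BNE.

Section II gives the model and Section III the mechanism. Sections IV and V study the workers and the platform, and Section VI concludes. All proofs are in the appendices.

## II. Model

We use the tasks, timing, and rewards of [1]. We rescale each accuracy level $p$ to $2p-1$, which does not change the regret. The public constants $a=2p^{\rm low}-1$ and $b=2p^{\rm high}-1$ satisfy $0<a<b<1$.

### A. Workers' Decisions and Payoffs

*1) Workers and Tasks:* There are $N\ge3$ workers and $T$ slots. The task in slot $t$ has an unobserved, exogenous solution $x_t\in\{-1,1\}$. At the start of the slot, worker $i$ privately learns his accuracy level $\theta_{i,t}\in[b,1]$ and his effort cost $c_{i,t}\in[0,c]$. These pairs are independent across workers and slots, and independent of the tasks. The case $c_{i,t}=c$ is that of [1].

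Each $\theta_{i,t}$ has the same distribution function $F$, with mean $\mu\ge b$. The platform does not know $F$. Let $\mathcal F_L$ be the set of distributions on $[b,1]$ with density at most $L$, where $L\ge1$.

*2) Decisions:* Each slot has three periods.

1. Worker $i$ reports an accuracy level $r_{i,t}\in[b,1]$.
2. The platform announces rewards $R_{i,t}\in[0,R^{\max}]$.
3. Worker $i$ chooses an effort level $e_{i,t}\in\{0,1\}$ and a sign $v_{i,t}\in\{-1,1\}$. He then obtains an estimate of $x_t$ and submits $y_{i,t}$, which is $v_{i,t}$ times this estimate.

The estimate is correct with probability $(1+\theta_{i,t})/2$ under effort and $(1+a)/2$ otherwise, with independent errors.

*3) Payoffs:* Worker $i$ receives $R_{i,t}$ if $y_{i,t}$ matches the majority of the other solutions, or if those solutions tie. He incurs the cost $c_{i,t}e_{i,t}$. We write $U_i$ for his expected time-average payoff.

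### B. Interactions between Workers and Platform

A mechanism computes rewards from the reports and solutions received so far. A worker observes the announced rewards and his own accuracy levels, costs, estimates, and payments. His strategy may depend on all of these and may be randomized. Workers may share a random seed before the first slot, but they do not communicate afterwards.

**Definition 1.** *A strategy profile $\sigma$ is an $\epsilon$-BNE if $U_i(\sigma_i',\sigma_{-i})\le U_i(\sigma)+\epsilon$ for every worker $i$ and every strategy $\sigma_i'$. A strategy is sincere if it always chooses $v_{i,t}=1$, and a profile is sincere if all its strategies are.*

Deviations may change reports, effort, and signs jointly, and they need not be sincere. The behavior in Proposition 1 of [1] is sincere. To see why we restrict the signs, suppose that the $x_t$ are fair coins and that all other workers choose random signs and ignore their estimates. The submitted solutions are then pure noise, whatever the remaining worker's accuracy or effort.

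The *regret* of an estimate $\hat F$ is $\|\hat F-F\|=\sup_u|\hat F(u)-F(u)|$.

**Problem 1.** *Choose a mechanism and an estimator that minimize the worst-case regret over all $F\in\mathcal F_L$ and all sincere $\epsilon$-BNE.*

## III. Online Crowd Learning Mechanism

The mechanism has $n$ learning slots followed by $T-n$ payment slots. Set

$$
n=\left\lfloor T\min\left\{\frac12,\frac{aR^{\max}}{512c}\right\}\right\rfloor,\qquad B=\frac{R^{\max}T}{64},\qquad \tau=\sqrt{\frac{2\ln n}{n}}.
$$

Then $cn\le aB/8$ and $\tau=\Theta(\sqrt{\ln T/T})$. Throughout, $T\ge16$ is large enough that $n\ge3$ and $\tau\le b-a$. Constants in $O(\cdot)$ depend only on $a,b,c,R^{\max}$, except where $L$ is said to be fixed. We write $\langle \xi_t\rangle=\frac1n\sum_{t=1}^n\xi_t$ and $\operatorname{cl}(s)=\max\{-1,\min\{s,1\}\}$.

The building block is a *contest* between workers $i$ and $j$, with a third worker $k$ as reference. It is scored in four steps.

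*1) Comparing effort.* Let $A=\langle(y_{i,t}-y_{j,t})y_{k,t}\rangle$.

*2) Selecting thresholds.* Define

$$
d_t(u)=\mathbb 1\{r_{i,t}>u\}-\mathbb 1\{r_{j,t}>u\},\qquad D_t(u)=\sum_{s\le t}d_s(u).
$$

Let $\pi_t$ be the distribution on $\mathcal U=\{0,1/n,\dots,1\}$ with $\pi_t(u)\propto\cosh(\tau D_{t-1}(u))$. Let $\nu_t$ be the equal mixture of $\pi_t$ and the uniform distribution on $[0,1]$.

*3) Calibrating the reference.* Let $\tilde\mu=\sqrt{\max\{\langle y_{i,t}y_{j,t}\rangle,0\}}$. Let $\hat\mu$ be the point of $[\tilde\mu-3\tau/b,\ \tilde\mu+3\tau/b]$ nearest to $\langle r_{k,t}\rangle$.

*4) Comparing reports.* For $l\in\{i,j\}$ and real $m$, let

$$
S_l(m)=\left\langle\int\mathbb 1\{r_{l,t}>u\}\,(y_{l,t}y_{k,t}-um)\,\nu_t(du)\right\rangle,
$$

and put $Q(m)=S_i(m)-S_j(m)$. The outcome for worker $i$ is

$$
\phi(i,j;k)=\operatorname{cl}\left(\frac{A}{8\tau}\right)+\frac a{64}\operatorname{cl}\left(\frac{Q(\hat\mu)}{16\tau}\right).\tag{1}
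$$

Exchanging $i$ and $j$ leaves $\nu_t$ and $\hat\mu$ unchanged, so $\phi(j,i;k)=-\phi(i,j;k)$.

> **Mechanism 1: Crowd Learning via Pairwise Contests**
>
> **Step 1 (Learning).** In slots $t\le n$, set all rewards to zero and record the reports and solutions.
>
> **Step 2 (Crediting).** With indices modulo $N$, give worker $i$ the credit
> $$B_i=B\,[\,4+\phi(i,i+1;i+2)+\phi(i,i-1;i+1)\,].$$
>
> **Step 3 (Paying).** In slots $t>n$, set $R_{i,t}$ to the smaller of $R^{\max}$ and worker $i$'s unpaid credit.

The credits lie in $[0,8B]$ and sum to $4NB$. The mechanism uses no knowledge of $F$, $L$, or $\epsilon$.

Each part has a specific role. Dividing by $\tau$ turns a small score difference into a large difference in credit, while the fixed total keeps rewards bounded. The weights $\pi_t$ move toward thresholds at which the two report distributions disagree, which lets us control the regret uniformly in $u$. Calibration limits the effect of a reference who misreports his own accuracy.

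## IV. Worker Decisions

Call a worker *honest* if he is sincere, always reports $r_{i,t}=\theta_{i,t}$, and exerts effort exactly in the learning slots. We first measure how far a strategy is from honesty.

Let $\mathcal H_t$ contain the true solutions, the initial random seeds, and everything that happens through slot $t$. Write $\mathbb E_{t}$ for expectation given $\mathcal H_t$. Worker $j$'s solution quality and his average loss of quality are

$$
z_{j,t}=v_{j,t}\big(e_{j,t}\theta_{j,t}+(1-e_{j,t})a\big),\qquad W_j=\big\langle\mathbb E_{t-1}[\theta_{j,t}-z_{j,t}]\big\rangle\ge0.
$$

His empirical report distribution and his reporting distortion are

$$
\hat F_j(u)=\langle\mathbb 1\{r_{j,t}\le u\}\rangle,\qquad \Delta_j=\big\langle(r_{j,t}-\theta_{j,t})^2\big\rangle+\frac{\|\hat F_j-F\|^2}{L}.
$$

Put $X_j=\mathbb E\min\{W_j/\tau,1\}$ and $Y_j=\mathbb E\min\{\Delta_j/\tau,1\}$. During learning, nothing that a worker observes depends on the others' decisions. Hence $X_j$ and $Y_j$ do not change when another worker changes his strategy.

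**Proposition 1.** *Let worker $i$ be honest, and let worker $j$ use any strategy.*

*(a) If $F\in\mathcal F_L$ and worker $k$ is sincere, then, with $\kappa=ab/150000$,*

$$
\mathbb E\,\phi(i,j;k)\ge\frac a{32}(3X_j-X_k)+\kappa Y_j-O(L\tau).
$$

*(b) If worker $k$ is honest, then for every $F$,*

$$
\mathbb E\,\phi(i,j;k)\ge\frac{3a}{32}X_j-O(n^{-3}).
$$

Thus an honest worker profits from his opponent's shirking and misreporting. Part (b) gives a truthful equilibrium.

**Theorem 1.** *For every $F$, honest play is an $O(T^{-3})$-BNE of Mechanism 1 and gives each worker a positive expected payoff. Under honest play, for any $\psi\in(0,1)$, the empirical distribution of all $NT$ reports has regret at most $\sqrt{\ln(2/\psi)/(2NT)}$ with probability at least $1-\psi$.*

Part (a) gives our main result on the workers' behavior.

**Theorem 2.** *There is a constant $K=K(a,b,c,R^{\max})$ such that, for every $F\in\mathcal F_L$, every $\epsilon\ge0$, and every sincere $\epsilon$-BNE of Mechanism 1,*

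$$
\frac1N\sum_{j=1}^N\mathbb E\min\{\Delta_j/\tau,1\}\le\epsilon',\qquad\text{where }\epsilon'=K(\epsilon+L\tau).\tag{2}
$$

By Markov's inequality, for $\psi\ge\epsilon'$, a uniformly chosen worker has root-mean-square misreport at most $\sqrt{\tau\epsilon'/\psi}$ over the learning slots, with probability at least $1-\psi$. For fixed $L$ and $\psi$, and $\epsilon=O(\sqrt{\ln T/T})$, this is $O(\sqrt{\ln T/T})$.

The proof uses only the deviation to honesty. It therefore covers every sincere profile in which no worker gains more than $\epsilon$ by becoming honest, and it does not require the workers to know $F$.

## V. Platform's Reward Design

### A. Regret of Mechanism 1

Let $\tilde F=\frac1N\sum_j\hat F_j$ be the empirical distribution of the reports from the learning slots. Let $F^{\rm med}$ be the pointwise lower median of $\hat F_1,\dots,\hat F_N$.

**Theorem 3.** *For every $F\in\mathcal F_L$ and every sincere $\epsilon$-BNE of Mechanism 1:*

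*(a) $\mathbb E\|\tilde F-F\|=O\big(\epsilon+L\sqrt{\ln T/T}\big)$.*

*(b) For every $\psi$ with $2\epsilon'\le\psi\le1$, with probability at least $1-\psi$,*

$$
\|F^{\rm med}-F\|\le\sqrt{2L\tau\epsilon'/\psi}.
$$

Fix $L$. At the value of $\epsilon$ used in [1], part (a) gives their regret rate, in expectation, in all sincere equilibria. Part (b) shows that $\epsilon$ need not vanish for learning to succeed. Taking $\psi=2\epsilon'$ gives regret $O((\ln T/T)^{1/4})$ with probability $1-O(\epsilon)-o(1)$.

### B. Limits of Reward Design

A guarantee about all equilibria is empty if none exists, so the lower bound assumes existence. Mechanism 1 meets this assumption, by Theorem 1, once $\epsilon$ exceeds a constant multiple of $T^{-3}$.

We also consider *report-only games*. In these, the announced rewards depend only on accuracy reports and the platform's randomness, as in [1]. All strategies, including deviations, ignore past estimates and payments.

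**Theorem 4.** *Let $c_{i,t}=c$, $L\ge18/(1-b)$, and $\epsilon>0$. Take any estimator and any mechanism with rewards in $[0,R^{\max}]$ that has a sincere $\epsilon/2$-BNE for each $F\in\mathcal F_L$. Then, for some $F\in\mathcal F_L$ and some sincere $\epsilon$-BNE, the regret is at least*

$$
\frac1{32}\min\left\{1,\sqrt{\frac{L\epsilon}{6\Gamma}}\right\},\qquad\text{where }\Gamma=(R^{\max}+c)\sqrt{\frac{T}{1-b}},
$$

*with probability at least $1/2$. For report-only games, the same holds with $\Gamma=R^{\max}$.*

This has three consequences.

First, fix $L\ge18/(1-b)$, let $T$ be large, and let $\epsilon$ lie between $\sqrt{\ln T/T}$ and a small constant. Among these mechanisms, the best regret that can be guaranteed in Problem 1 with probability $2/3$ lies between

$$
\Omega\big(\sqrt\epsilon\,T^{-1/4}\big)\qquad\text{and}\qquad O\big(\sqrt\epsilon\,(\ln T/T)^{1/4}\big).
$$

Second, using past solutions matters. At $\epsilon=\sqrt{\ln T/T}$, report-only games have worst-case regret $\Omega((\ln T/T)^{1/4})$. Mechanism 1 achieves $O(\sqrt{\ln T/T})$, also when strategies are restricted in the same way.

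Third, the density bound cannot simply be dropped. For any $T$ and $\epsilon>0$, the lower bound equals $1/32$ when $L$ is large enough.

## VI. Conclusion

For accuracy distributions with bounded density, capped majority voting rewards suffice to learn in every sincere approximate equilibrium. In the range above, the regret is optimal up to a factor $(\ln T)^{1/4}$. Our mechanism needs a known horizon, induces effort in only a constant fraction of the slots, and has large constants that we have not optimized. It remains open whether these limitations and the logarithmic gap can be removed.

## Appendix A: Preliminaries

We say that a statement holds *typically* if it fails with probability $O(n^{-4})$. We use two standard inequalities.

- *Azuma–Hoeffding* [17]. If $\xi_t$ is $\mathcal H_t$-measurable and lies in a fixed interval of length $\lambda$, then $|\langle\xi_t-\mathbb E_{t-1}\xi_t\rangle|\le\lambda\tau$ except with probability $2e^{-2n\tau^2}=2n^{-4}$.
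- *Dvoretzky–Kiefer–Wolfowitz (DKW)* [18]. The empirical distribution of $m$ independent samples from $F$ is within $s$ of $F$ in supremum norm, except with probability $2e^{-2ms^2}$.

**Lemma 1.** *Let $S,M,g,h$ be random variables with $\mathbb EM=0$, $|M|\le1/\tau$, and $g,h\ge0$. If typically $|M|\le1/2$ and $S\ge M+g-h$, then*

$$
\mathbb E\operatorname{cl}(S)\ge\mathbb E\min\{g,1/2\}-\mathbb E\min\{h,2\}-O(n^{-3}).
$$

*Proof.* The function $\operatorname{cl}$ is nondecreasing and 1-Lipschitz, with range $[-1,1]$. On the typical event,

$$
\operatorname{cl}(S)\ge\operatorname{cl}(M+g)-\min\{h,2\}\ge M+\min\{g,1/2\}-\min\{h,2\}.
$$

Elsewhere, the last expression exceeds $\operatorname{cl}(S)$ by at most $O(1/\tau)=O(n)$. Take expectations. ∎

**Lemma 2.** *Worker $i$ never receives more than $B_i$ in total. In a sincere profile, his expected receipts are at least $\mathbb EB_i-8Be^{-T/16}$.*

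*Proof.* The first claim follows from Step 3. For the second, condition on the past and on the accuracy levels and decisions in a payment slot. The solutions are independent, and each is correct with probability at least $1/2$. So the others' majority is at least as likely to be right as wrong, and worker $i$ qualifies for his reward with probability at least $1/2$.

His number of successes thus stochastically dominates a binomial variable with parameters $T-n\ge T/2$ and $1/2$. By Hoeffding's inequality, it is at least $(T-n)/4\ge T/8$ except with probability $e^{-T/16}$. This many successes pay the entire credit, since $B_i\le8B=R^{\max}T/8$. ∎

Finally, let $C_j=\sum_{t\le n}\mathbb Ec_{j,t}$ be the expected cost of honesty. We have $\theta_{j,t}-z_{j,t}\ge(b-a)(1-e_{j,t})$ and $\tau\le b-a$. Hence $\langle\mathbb E_{t-1}[1-e_{j,t}]\rangle\le\min\{W_j/\tau,1\}$. Under any strategy, worker $j$'s expected total cost is therefore at least

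$$
C_j-cnX_j\ge C_j-\frac{aB}8X_j.\tag{3}
$$

## Appendix B: Proof of Proposition 1

Write $\bar z_{l,t}=\mathbb E_{t-1}z_{l,t}$. In both parts, $\bar z_{i,t}=\mu$ and $a\le\bar z_{k,t}\le\mu$. In a learning slot, different workers' variables are independent given $\mathcal H_{t-1}$. The measure $\nu_t$ is $\mathcal H_{t-1}$-measurable. Steps 1–4 hold for every $F$.

*Step 1: The effort comparison.* The conditional mean of $(y_{i,t}-y_{j,t})y_{k,t}$ is $(\mu-\bar z_{j,t})\bar z_{k,t}\ge a(\mu-\bar z_{j,t})$. Hence $A\ge M_A+aW_j$, where $M_A$ is the average of the centered terms. We have $\mathbb EM_A=0$, $|M_A|\le4$, and typically $|M_A|\le4\tau$. Lemma 1 gives

$$
\mathbb E\operatorname{cl}(A/8\tau)\ge\frac a8X_j-O(n^{-3}).\tag{4}
$$

*Step 2: The report comparison at the true mean.* Let $\chi_t(u)=|\mathbb 1\{r_{j,t}>u\}-\mathbb 1\{\theta_{j,t}>u\}|$, and define

$$
H=\left\langle\mathbb E_{t-1}\!\int\chi_t(u)\,\nu_t(du)\right\rangle,\qquad
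\Lambda=\left\langle\mathbb E_{t-1}\!\int|\theta_{j,t}-u|\,\chi_t(u)\,\nu_t(du)\right\rangle.
$$

Fix $t$ and $u$, and let $\theta\sim F$. Since $\theta_{i,t}\bar z_{k,t}\ge\theta_{i,t}\mu-(\mu-\bar z_{k,t})$, the integrand of $S_i(\mu)$ has conditional mean at least

$$
\mu\,\mathbb E(\theta-u)^+-(\mu-\bar z_{k,t}).
$$

Since $z_{j,t}\bar z_{k,t}\le\theta_{j,t}\mu$, the integrand of $S_j(\mu)$ has conditional mean at most

$$
\mu\,\mathbb E_{t-1}\big[\mathbb 1\{r_{j,t}>u\}(\theta_{j,t}-u)\big]=\mu\,\mathbb E(\theta-u)^+-\mu\,\mathbb E_{t-1}\big[|\theta_{j,t}-u|\chi_t(u)\big].
$$

Subtracting, integrating, and averaging gives

$$
Q(\mu)\ge M_Q+b\Lambda-W_k,\tag{5}
$$

where $M_Q$ is the average of the centered terms of $Q(\mu)$. The uncentered terms lie in $[-3,3]$. So $\mathbb EM_Q=0$, $|M_Q|\le6$, and typically $|M_Q|\le6\tau$.

*Step 3: Calibration.* Let $G=\langle\int u\,d_t(u)\,\nu_t(du)\rangle$. Then

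$$
Q(m)=Q(\mu)-(m-\mu)G,\qquad |G|\le1.\tag{6}
$$

Given $\mathcal H_{t-1}$, both $r_{i,t}$ and $\theta_{j,t}$ have law $F$. Therefore

$$
|\mathbb E_{t-1}d_t(u)|\le\mathbb E_{t-1}\chi_t(u),\tag{7}
$$

and typically $|G|\le H+2\tau$. Also, typically $|\langle y_{i,t}y_{j,t}\rangle-\mu(\mu-W_j)|\le2\tau$. On this event,

$$
|\tilde\mu-\mu|\le\frac{|\tilde\mu^2-\mu^2|}{\mu}\le W_j+\frac{2\tau}b.\tag{8}
$$

*Step 4: Proof of (b).* Here $W_k=0$ and $r_{k,t}=\theta_{k,t}$. Put $\bar\theta=\langle\theta_{k,t}\rangle$. Typically $|\bar\theta-\mu|\le\tau$, and then (8) and the definition of $\hat\mu$ give $|\hat\mu-\bar\theta|\le W_j$. By (5) and (6), typically

$$
Q(\hat\mu)\ge M'-W_j,\qquad\text{where }M'=M_Q-(\bar\theta-\mu)G.
$$

The variable $G$ depends only on the learning reports of $i$ and $j$, which are independent of worker $k$'s accuracy levels. Thus $\mathbb EM'=0$. Moreover, $|M'|\le7$, and typically $|M'|\le7\tau$. Lemma 1 yields

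$$
\mathbb E\operatorname{cl}(Q(\hat\mu)/16\tau)\ge-2X_j-O(n^{-3}).
$$

Together with (1) and (4), this proves (b).

*Step 5: Distortion forces a score loss.* From now on, let $F\in\mathcal F_L$. For every $\eta>0$,

$$
\chi_t(u)\le\mathbb 1\{|\theta_{j,t}-u|\le\eta\}+|\theta_{j,t}-u|\chi_t(u)/\eta.
$$

Since $\nu_t$ is determined before $\theta_{j,t}$ is drawn, $H\le2L\eta+\Lambda/\eta$. Optimizing over $\eta$ gives

$$
H^2\le8L\Lambda.\tag{9}
$$

Next, define

$$
\Phi_t=\sum_{u\in\mathcal U}\cosh(\tau D_t(u)),\qquad\zeta_t=\sum_{u\in\mathcal U}\pi_t(u)\tanh(\tau D_{t-1}(u))\,d_t(u).
$$

Draw $(u,s)\in\mathcal U\times\{-1,1\}$ with probability proportional to $e^{\tau sD_{t-1}(u)}$. Under this draw, $s\,d_t(u)\in[-1,1]$ has mean $\zeta_t$, and $e^{\tau s d_t(u)}$ has mean $\Phi_t/\Phi_{t-1}$. Hoeffding's lemma gives $\Phi_t/\Phi_{t-1}\le e^{\tau\zeta_t+\tau^2/2}$. Since $\Phi_0=n+1$ and $\ln(2n+2)\le n\tau^2$,

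$$
\max_{u\in\mathcal U}\frac{|D_n(u)|}n\le\frac{\ln(2\Phi_n)}{n\tau}\le\langle\zeta_t\rangle+\frac{3\tau}2.
$$

By (7), the bound $\pi_t\le2\nu_t$, and Azuma–Hoeffding, typically $\langle\zeta_t\rangle\le2H+2\tau$. Also, $D_n/n=\hat F_j-\hat F_i$, and typically $\|\hat F_i-F\|\le\tau$ by DKW. Passing from the grid to all $u$ costs at most $L/n\le L\tau$, by monotonicity. Thus, typically,

$$
\|\hat F_j-F\|\le2H+6L\tau.\tag{10}
$$

Now put $\xi_t=(r_{j,t}-\theta_{j,t})^2\in[0,1]$. The uniform part of $\nu_t$ gives $\langle\mathbb E_{t-1}\xi_t\rangle\le4\Lambda$. Because $e^\xi\le1+2\xi$ on $[0,1]$,

$$
\mathbb E\exp\sum_{t\le n}(\xi_t-2\mathbb E_{t-1}\xi_t)\le1.
$$

By Markov's inequality, typically $\langle\xi_t\rangle\le8\Lambda+2\tau^2$. Combining this with (9) and (10), typically

$$
\Delta_j\le72\Lambda+74L\tau^2.\tag{11}
$$

*Step 6: Proof of (a).* By (8), typically $|\hat\mu-\mu|\le W_j+5\tau/b$. Using both bounds on $|G|$, then (9) and the inequality of arithmetic and geometric means, we get

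$$
|(\hat\mu-\mu)G|\le W_j+\frac{5\tau}b(H+2\tau)\le W_j+\frac{b\Lambda}2+\frac{110L\tau^2}{b^3}.
$$

With (5), (6), and (11), this shows that typically

$$
Q(\hat\mu)\ge M_Q+\frac{b\Delta_j}{144}-W_j-W_k-\frac{111L\tau^2}{b^3}.
$$

Lemma 1 now gives

$$
\mathbb E\operatorname{cl}(Q(\hat\mu)/16\tau)\ge\frac b{2304}Y_j-2X_j-2X_k-O(L\tau).
$$

Multiplying by $a/64$ and adding (4) proves (a). ∎

## Appendix C: Proofs of Theorems 1–3

*Proof of Theorem 1.* Under honest play, every contest has mean zero by symmetry. By Lemma 2, worker $j$'s expected total payoff is at least $4B-C_j-8Be^{-T/16}$. This is positive, since $C_j\le B/8$ and $T\ge16$.

Suppose that $j$ alone deviates. In both of his contests, the opponent and the reference are honest. By antisymmetry, Proposition 1(b), and (3), his expected total payoff is at most

$$
4B-\frac{3aB}{16}X_j+O(Bn^{-3})-C_j+\frac{aB}8X_j\le4B-C_j+O(Bn^{-3}).
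$$

His time-average gain is therefore $O(T^{-3})$. The regret bound is the DKW inequality. ∎

*Proof of Theorem 2.* Let $\sigma$ be a sincere $\epsilon$-BNE, and compute $X_j$ and $Y_j$ under $\sigma$. The credits sum to $4NB$, so (3) gives

$$
T\sum_iU_i(\sigma)\le4NB-\sum_iC_i+\frac{aB}8\sum_iX_i.\tag{12}
$$

Let $\sigma^{(i)}$ be the profile in which worker $i$ alone switches to honesty. It is sincere, and it leaves $X_j$ and $Y_j$ unchanged for $j\ne i$. Apply Proposition 1(a) to worker $i$'s two contests under $\sigma^{(i)}$, use Lemma 2, and sum over $i$. Each worker appears twice as an opponent and twice as a reference, so

$$
T\sum_iU_i(\sigma^{(i)})\ge4NB-\sum_iC_i+\frac{aB}8\sum_jX_j+2\kappa B\sum_jY_j-O(NBL\tau).\tag{13}
$$

Subtracting (12) from (13) and using the equilibrium condition yields

$$
NT\epsilon\ge2\kappa B\sum_jY_j-O(NBL\tau).
$$

Since $B=R^{\max}T/64$, this is (2). ∎

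*Proof of Theorem 3.* Put $m_j=\min\{\Delta_j/\tau,1\}$. Considering the cases $m_j<1$ and $m_j=1$ shows that

$$
\|\hat F_j-F\|\le\sqrt{L\tau m_j}+m_j.
$$

By the triangle inequality, Jensen's inequality, and (2), $\mathbb E\|\tilde F-F\|\le\sqrt{L\tau\epsilon'}+\epsilon'=O(\epsilon+L\tau)$. This proves (a).

For (b), let $s=2\epsilon'/\psi\le1$. By (2), the expected fraction of workers with $\Delta_j>s\tau$ is at most $\psi/2$. With probability at least $1-\psi$, this fraction is below $1/2$. A strict majority of the $\hat F_j$ are then uniformly within $\sqrt{Ls\tau}$ of $F$, and hence so is their median. ∎

## Appendix D: Proof of Theorem 4

We use a two-point argument [19]. We construct distant distributions $F_0$ and $F_1$ such that workers under $F_1$ can imitate $F_0$ exactly, and workers under $F_0$ can imitate $F_1$ almost exactly.

*Step 1: The distributions.* Let $\ell=\lceil\sqrt{6\Gamma/(L\epsilon)}\,\rceil$ and $\eta=3/(L\ell)$. Take three independent variables:

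- $J\in\{0,\dots,2\ell\}$, with $\Pr(J=h)=q_h=3\min\{h,2\ell-h\}^2/(2\ell^3+\ell)$;
- $V$, uniform on $[0,1/2]$;
- $Z$, with density $1-|z|$ on $[-1,1]$.

Let $F_0$ and $F_1$ be the laws of

$$
\theta^0=b+\eta(J+V),\qquad\theta^1=\theta^0+\eta Z.
$$

Since $1\le J\le2\ell-1$ almost surely and $3\ell\eta=9/L$, both variables lie in $[b,(1+b)/2]$. The largest weight is $q_\ell\in[1/\ell,\,3/(2\ell)]$. So $F_0$ has density at most $2q_\ell/\eta\le L$, and so does its convolution $F_1$.

The interval $b+\eta\,(\ell+\frac12,\ \ell+1)$ has no mass under $F_0$. Under $F_1$, its mass is at least $q_\ell\Pr(\frac12<V+Z<1)=q_\ell/4$. Hence

$$
\|F_0-F_1\|\ge\frac1{8\ell}.\tag{14}
$$

*Step 2: The imitation error.* Clearly $\mathbb E[\theta^1\mid\theta^0]=\theta^0$. In the other direction, for $0\le h<2\ell$ and $0<s<1$, the density of $J+Z$ at $h+s$ is $(1-s)q_h+sq_{h+1}$, and

$$
\mathbb E[Z\mid J+Z=h+s]=\frac{s(1-s)(q_h-q_{h+1})}{(1-s)q_h+sq_{h+1}}.
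$$

The denominator is at least $s(1-s)(q_h+q_{h+1})$. Therefore

$$
\mathbb E\big[\mathbb E[Z\mid J+Z]^2\big]\le\frac16\sum_h\frac{(q_h-q_{h+1})^2}{q_h+q_{h+1}}\le\frac13\sum_h(\sqrt{q_h}-\sqrt{q_{h+1}})^2=\frac{2\ell}{2\ell^3+\ell}\le\frac1{\ell^2}.
$$

Let $\beta=\mathbb E[\theta^0\mid\theta^1]-\theta^1=-\eta\,\mathbb E[Z\mid J+Z+V]$. Since $V$ is independent of $(J,Z)$, Jensen's inequality gives

$$
\sqrt{\mathbb E\beta^2}\le\frac\eta\ell=\frac3{L\ell^2}\le\frac{\epsilon}{2\Gamma}.\tag{15}
$$

*Step 3: Two indistinguishable profiles.* Let $\sigma^0$ be a sincere $\epsilon/2$-BNE under $F_0$. Define a sincere profile $\sigma^1$ under $F_1$ as follows. In each slot, a worker with accuracy $\theta^1$ privately draws $\theta^0$ from its conditional law given $\theta^1$. He then follows $\sigma^0$ as if $\theta^0$ were his accuracy.

Because $\mathbb E[\theta^1\mid\theta^0]=\theta^0$, the variables $\theta^0$, the decisions, the estimates, and the rewards have the same joint law under $(F_1,\sigma^1)$ as under $(F_0,\sigma^0)$. In particular, the expected payoffs agree, and the platform's observations have the same law.

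*Step 4: $\sigma^1$ is an $\epsilon$-BNE.* Let $\sigma_i'$ be any deviation under $F_1$. Under $F_0$, let $\sigma_i''$ draw $\theta^1$ given $\theta^0$ in each slot and then follow $\sigma_i'$.

Compare $(F_0,\sigma_i'',\sigma^0_{-i})$ with $(F_1,\sigma_i',\sigma^1_{-i})$. In both, erase worker $i$'s variables $\theta^0$ and the other workers' variables $\theta^1$. The remaining processes have identical transition laws, except for worker $i$'s estimate when he exerts effort. It is correct with probability $(1+\theta^1+\beta)/2$ in the first process and $(1+\theta^1)/2$ in the second.

The Kullback–Leibler divergence between these two Bernoulli laws is at most their $\chi^2$-divergence, which is

$$
\frac{\beta^2}{1-(\theta^1)^2}\le\frac{2\beta^2}{1-b}.
$$

By the chain rule and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the two processes are within total variation distance $\sqrt{T\,\mathbb E\beta^2/(1-b)}$. Time-average payoffs lie in $[-c,R^{\max}]$. By (15), worker $i$'s two expected payoffs differ by at most $\Gamma\sqrt{\mathbb E\beta^2}\le\epsilon/2$.

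In a report-only game, the retained accuracy levels, the decisions, and the announced rewards have the same joint law in both processes. Given these, worker $i$'s probability of qualifying for his reward in a slot differs by at most $|\beta|/2$. The expected payoffs therefore differ by at most $R^{\max}\mathbb E|\beta|\le\epsilon/2$, by (15) with $\Gamma=R^{\max}$.

In either case,

$$
U_i^{F_1}(\sigma_i',\sigma^1_{-i})\le U_i^{F_0}(\sigma_i'',\sigma^0_{-i})+\frac\epsilon2\le U_i^{F_0}(\sigma^0)+\epsilon=U_i^{F_1}(\sigma^1)+\epsilon.
$$

*Step 5: The regret.* Both $\sigma^0$ and $\sigma^1$ are sincere $\epsilon$-BNE, and the platform's estimate has the same law under them. By (14), under at least one of them the regret is at least $1/(16\ell)$ with probability at least $1/2$. Finally, $1/\ell\ge\frac12\min\{1,\sqrt{L\epsilon/(6\Gamma)}\}$. ∎
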